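\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[onehalfspacing,nodisplayskipstretch]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\Rev}{\text{\normalfont\textsc{Rev}}}
\newcommand{\M}{\mathcal{M}_{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Existence and Nonexistence of Optimal Dominant-Strategy Mechanisms for Selling Multiple Goods to Multiple Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any number of buyers, any compact set of allocations, and valuations with finite expectation, we prove that a revenue-maximizing dominant-strategy mechanism exists if the joint distribution has a density with respect to a product measure across buyers, or if the set of allocations is convex. Mechanisms are measurable with respect to the completed distribution; when buyers can be excluded, the result also holds for Borel mechanisms. Under arbitrary correlation, optimal deterministic Borel auctions for additive buyers are guaranteed to exist in exactly two cases: one buyer, and two buyers with one good.
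\end{abstract}

\section{Introduction}

A seller has several goods and faces several buyers, whose private valuations are drawn from a known joint distribution. She wants to maximize her expected revenue, using a mechanism in which reporting the truth is a dominant strategy. For one good and independent buyers the solution is due to Myerson \cite{Mye81}. In general no description of the solution is known, and it is not even clear that there is one: is the supremum of the revenue attained?

For a \emph{single} buyer, Hart and Nisan \cite{HN26} proved that it is attained whenever the valuation has finite expectation, and gave an example with infinite expectation where it is not. Their theorem removes the boundedness and smoothness assumptions of \cite{DDT17}. It holds for every compact set of allocations, and so it covers deterministic mechanisms as well as randomized ones. The proof rests on the sequential compactness of the set of buyer payoff functions.

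With two buyers this compactness is lost, because the payoff of a buyer may depend in an arbitrary way on the report of the other. For example, let the value of buyer~2 be uniform on $[0,1]$, and let the $m$th mechanism offer a good to buyer~1 at price $1$ or $2$ according to the $m$th binary digit of that value. No subsequence of the payoff functions converges. Averages do converge almost everywhere, but their limit uses a lottery, and so does not help a seller who must be deterministic.

Earlier existence results for several buyers mostly concern randomized or Bayesian mechanisms. Kadan, Reny, and Swinkels \cite{KRS17} treat very general principal--agent problems, with one or more agents. Randomization is essential to their proof, although they give conditions under which some forms of it are unnecessary. Optimal Bayesian auctions of several goods are obtained for identically distributed independent buyers in \cite{KSTZ22}, and are constructed for uniform values in \cite{Yin26}. With independent atomless types, Bayesian mechanisms can be made deterministic \cite{CHLS19}, but that construction preserves interim incentives and not dominant strategies. Deterministic dominant-strategy auctions of one good to correlated buyers are studied, mainly from the computational side, in \cite{PP10,DFK11}. We know of no earlier general existence theorem for deterministic dominant-strategy mechanisms with several buyers.

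In this paper we extend the theorem of Hart and Nisan to any number of buyers, keeping the set of allocations arbitrary. A condition on the correlation \emph{between} buyers appears, which is vacuous for one buyer, and we show that it cannot be dropped. The main step is that, under this condition, the limit of a sequence of mechanisms is a \emph{lottery over mechanisms} with the same set of allocations. For a maximizing sequence, almost every mechanism in the lottery is optimal.

To state the results, let there be $n$ buyers, each with a valuation in $V:=\R_+^k$. The possible allocations form a nonempty compact set $\Gamma\subset V^n$, and $g=(g_1,\dots,g_n)\in\Gamma$ is worth $g_i\cdot x_i$ to buyer $i$ when his valuation is $x_i$. We say that $\Gamma$ \emph{allows exclusion} if replacing any $g_i$ by $\mathbf 0$ in an element of $\Gamma$ yields an element of $\Gamma$. This holds whenever the seller may keep the goods; see Table~\ref{tab}.

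\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Setting} & \textbf{Deterministic allocations} & \textbf{Exclusion}\\ \hline
$k$ goods, additive buyers & $g_i\in\{0,1\}^k$, \ $\sum_i g_i\le\mathbf 1$ & yes\\ \hline
$k$ goods, unit-demand buyers & $g_i\in\{\mathbf 0,e^1,\dots,e^k\}$, \ $\sum_i g_i\le\mathbf 1$ & yes\\ \hline
Public choice among $k$ options & $g_1=\dots=g_n\in\{e^1,\dots,e^k\}$ & no\\ \hline
\end{tabular}
\caption{Examples of $\Gamma$; the $e^j$ are the unit vectors and $\mathbf 1$ is their sum. Randomized mechanisms correspond to the convex hulls of these sets.}
\label{tab}
\end{table}

A \emph{mechanism} assigns an allocation in $\Gamma$ and nonnegative payments to every profile of valuations. It must be incentive compatible and individually rational at \emph{every} profile. The buyers' valuations form a random profile $X=(X_1,\dots,X_n)$ with distribution $P$. We write $R(\mu;X)$ for the expected total payment in the mechanism $\mu$, and $\Rev_\Gamma(X)$ for its supremum over all mechanisms that are measurable with respect to the completion of $P$.

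\begin{theorem}\label{th:exist}
Let $n,k\ge1$, let $\Gamma$ be a nonempty compact set of allocations, and let $X$ have finite expectation. Assume that at least one of the following holds:
\begin{itemize}
\item[(a)] $P$ is absolutely continuous with respect to a product $\nu_1\otimes\dots\otimes\nu_n$ of probability measures on $V$;
\item[(b)] $\Gamma$ is convex.
\end{itemize}
Then there is a mechanism $\mu$ with $R(\mu;X)=\Rev_\Gamma(X)$. If in addition $\Gamma$ allows exclusion, then the supremum of the revenue over Borel mechanisms is attained as well.
\end{theorem}

When $n=1$, condition (a) holds with $\nu_1=P$, and we recover the theorem of \cite{HN26}. For general $n$, it is the absolute continuity of information of Milgrom and Weber \cite{MW85}. It holds for independent buyers with arbitrary distributions, for every joint distribution that has a density, and for every discrete distribution. It places no restriction on the correlation among the values of a single buyer. In all these cases, then, finite expectation guarantees an optimal \emph{deterministic} mechanism in each setting of Table~\ref{tab}. Case (b), which is much easier, gives optimal randomized mechanisms under any correlation.

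If neither (a) nor (b) holds, existence may fail even for bounded valuations. Call a Borel mechanism for the first row of Table~\ref{tab} a \emph{deterministic auction}.

\begin{theorem}\label{th:det}
Consider $n$ additive buyers and $k$ goods. If $n=1$ or $(n,k)=(2,1)$, then for every $X$ with finite expectation some deterministic auction maximizes the revenue among deterministic auctions. For every other pair $(n,k)$ there is a bounded $X$ for which none does.
\end{theorem}

Our tools come from outside mechanism design. Describing a limit object by sampling, and then applying the Aldous--Hoover theorem \cite{Ald81,Hoo79}, is a method from the theory of graph and hypergraph limits \cite{DJ08,Aus08}. To turn constraints that hold almost everywhere into constraints that hold everywhere we use density points and Tychonoff's theorem, as Petrov \cite{Pet13} does; see also Elek and Szegedy \cite{ES12}. The negative examples use the fact that an irrational rotation has no measurable two-coloring, a familiar obstruction in measurable combinatorics (cf.\ \cite{Lac88}). The three-buyer example combines it with the view of auctions as independent sets, due to Papadimitriou and Pierrakos \cite{PP10}.

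Theorem~\ref{th:exist} is proved in Section~\ref{s:proof} and Theorem~\ref{th:det} in Section~\ref{s:det}. The Appendix treats subclasses of mechanisms, such as the group strategy-proof ones.

\section{The Model}\label{s:model}

Norms are Euclidean. Let $\gamma:=\max_{g\in\Gamma}\max_i\|g_i\|$. For a profile $x\in V^n$, we write $(z,x_{-i})$ for the profile in which $x_i$ is replaced by $z$. An \emph{outcome} is an allocation together with $n$ nonnegative payments, i.e., an element of $Y:=\Gamma\times\R_+^n$. The sum of the payments in $y\in Y$ is denoted by $r(y)$.

\subsection{Mechanisms}

Given $\mu=(q,s):V^n\to Y$, the payoff of buyer $i$ is $b_i(x):=q_i(x)\cdot x_i-s_i(x)$. We call $\mu$ a \emph{mechanism} if it is \emph{individually rational} (IR), i.e., $b_i(x)\ge0$ for all $i$ and $x$, and \emph{incentive compatible} (IC) in dominant strategies, i.e.,
\begin{equation}\label{eq:ic}
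b_i(z,x_{-i})\ \ge\ q_i(x)\cdot z-s_i(x)\ =\ b_i(x)+q_i(x)\cdot(z-x_i)
\end{equation}
for all $i$, $x\in V^n$, and $z\in V$.\footnote{Nonnegative payments are part of the definition. For Borel mechanisms, and for $n=1$, this loses no revenue: replace $s_i(x)$ by $s_i(x)-s_i(\mathbf 0,x_{-i})$.} Let $\M$ be the set of all mechanisms, measurable or not. It contains the constant mechanisms with zero payments. In every mechanism, $b_i$ is $\gamma$-Lipschitz in $x_i$, $b_i(\mathbf 0,x_{-i})=0$, and
\begin{equation}\label{eq:bound}
0\le r(\mu(x))\le w(x):=1+\gamma\sum_i\|x_i\|.
\end{equation}

\subsection{Revenue}

Let $\pi$ be a Borel probability measure on $V^n$. A mechanism is \emph{$\pi$-measurable} if it is measurable with respect to the completion of $\pi$. Equivalently, its restriction to some Borel set of full $\pi$-measure is Borel. For a $P$-measurable mechanism put $R(\mu;X):=\E[r(\mu(X))]$. When $X$ has finite expectation, (\ref{eq:bound}) gives $\Rev_\Gamma(X)\le\E[w(X)]<\infty$. We write $P\ll\pi$ for absolute continuity; in that case every $\pi$-measurable mechanism is $P$-measurable.

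\subsection{From Almost Everywhere to Everywhere}

Our limits will at first be defined only almost everywhere. With one buyer, the missing valuations can simply choose from the existing menu. With several buyers their choices may be jointly infeasible (cf.\ \cite{HN26b}), and we use the following criterion instead.

An \emph{$\varepsilon$-shift} is a map $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$, where each $\phi_i:V\to V$ satisfies $\|\phi_i(z)-z\|\le\varepsilon$ for all $z$.

\begin{proposition}\label{p:extend}
Let $A\subseteq V^n$ and $f:A\to Y$. Assume that for every finite $D\subseteq A$ and every $\varepsilon>0$ there are $\mu\in\M$ and an $\varepsilon$-shift $\phi$ such that $\|\mu(\phi(x))-f(x)\|\le\varepsilon$ for all $x\in D$. Then $f$ is the restriction to $A$ of a mechanism.
\end{proposition}

\begin{proof}
Choose such $\mu$ and $\phi$ for each pair $(D,\varepsilon)$ with $\varepsilon\le1$. The functions $\mu\circ\phi$ form a net, directed by increasing $D$ and decreasing $\varepsilon$. By (\ref{eq:bound}), their values at each $x\in V^n$ lie in a compact subset of $Y$ that depends only on $x$. By Tychonoff's theorem a subnet converges pointwise on $V^n$, and its limit agrees with $f$ on $A$.

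The profiles $\phi(x)$ and $\phi(z,x_{-i})$ differ at most in coordinate $i$, so $\mu$ satisfies buyer $i$'s IC inequality between them. These profiles converge to $x$ and $(z,x_{-i})$, and hence the limit satisfies (\ref{eq:ic}). IR passes to the limit in the same way.
\end{proof}

When exclusion is allowed, the values on a null set can be chosen in a Borel way. Let $V_0$ be the set of rational points of $V$, and let $\delta$ be a probability measure on $V_0$ that gives positive mass to each point. Put
\begin{equation}\label{eq:hat}
\widehat P:=\frac1{n+1}\Big(P+\sum_i\delta\otimes P_{-i}\Big),
\end{equation}
where $P_{-i}$ is the distribution of $X_{-i}$, and $\delta$ is placed in coordinate $i$. Then $P\ll\widehat P$. Moreover, $P\ll\bigotimes_i\nu_i$ implies $\widehat P\ll\bigotimes_i\frac12(\nu_i+\delta)$.

\begin{proposition}\label{p:borel}
If $\Gamma$ allows exclusion, then every $\widehat P$-measurable mechanism agrees $P$-almost everywhere with a Borel mechanism.
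\end{proposition}

\begin{proof}
Let $\mu=(q,s)$ be Borel on a Borel set $E$ with $\widehat P(E)=1$. The Borel set $G_i:=\{x_{-i}:(z,x_{-i})\in E\text{ for all }z\in V_0\}$ has full $P_{-i}$-measure. Put $\tilde b_i(x):=b_i(x)$ if $x_{-i}\in G_i$, and $\tilde b_i(x):=0$ otherwise. This function is Lipschitz in $x_i$, and Borel in $x_{-i}$ for each $x_i\in V_0$, and so it is Borel.

Let $C(x)$ be the set of $g\in\Gamma$ such that
\[
\tilde b_i(z,x_{-i})\ge\tilde b_i(x)+g_i\cdot(z-x_i)\qquad\text{for all $i$ and all }z\in V_0 .
\]
The sets $C(x)$ are compact and their graph is Borel. They are nonempty: take $q(x)$ and exclude every buyer $i$ with $x_{-i}\notin G_i$. A Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selection \cite[Theorem 18.18]{Kec95}; let $\tilde q(x)\in C(x)$ be one. On the Borel set $\{x\in E:x_{-i}\in G_i\text{ for all }i\}$, which has full $P$-measure, we may take $\tilde q=q$.

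Put $\tilde s_i(x):=\tilde q_i(x)\cdot x_i-\tilde b_i(x)$. The displayed inequality extends by continuity to all $z\in V$, which gives IC, and at $z=\mathbf 0$ it gives $\tilde s_i\ge0$. IR holds since $\tilde b_i\ge0$.
\end{proof}

\subsection{Random Arrays}

A random array indexed by $\beta=(\beta_1,\dots,\beta_n)\in\N^n$ is \emph{separately exchangeable} if its distribution does not change when a separate permutation of $\N$ is applied to each of the $n$ indices.

Let $U_{S,\iota}$, for $S\subseteq\{1,\dots,n\}$ and $\iota\in\N^S$, be independent and uniform on $[0,1)$. There is one variable $U_\emptyset$ for the empty set, and for singletons we write $U_{i,\ell}$. Put
\[
U^\beta:=(U_{S,\beta|_S})_{S\subseteq\{1,\dots,n\}}\ \in\ \Omega:=[0,1)^{2^n}.
\]
The \emph{Aldous--Hoover theorem} (see \cite[Corollary 7.23]{Kal05}) states that every separately exchangeable array with values in a Polish space has the same distribution as $(G(U^\beta))_\beta$, for some Borel function $G$ on $\Omega$.

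We need a routine variant in which the valuations appear explicitly. Let $Z_i^\ell$, for $i\le n$ and $\ell\in\N$, be independent, with $Z_i^\ell$ distributed according to $\nu_i$. Write $Z^\beta:=(Z_1^{\beta_1},\dots,Z_n^{\beta_n})$. We use the same notation $z^\beta$ for a nonrandom family $(z_i^\ell)$ of valuations.

\begin{proposition}\label{p:array}
Let the $W^\beta$ take values in $Y$, and assume that $(Z^\beta,W^\beta)_\beta$ is separately exchangeable. Then there is a Borel function $F:V^n\times\Omega\to Y$ such that this array has the same distribution as $(Z^\beta,F(Z^\beta,U^\beta))_\beta$, with $U$ independent of $Z$.
\end{proposition}

\begin{proof}
We may assume that $(Z^\beta,W^\beta)=G(U^\beta)$. Let $G_Y$ be the $Y$-component of $G$. Take $\beta$ and $\beta'$ that agree in coordinate $i$ only, with $\beta_i=\beta_i'=\ell$. Given $(U_\emptyset,U_{i,\ell})$, the vectors $U^\beta$ and $U^{\beta'}$ are independent, and each of them determines $Z_i^\ell$. Hence $Z_i^\ell=\zeta_i(U_\emptyset,U_{i,\ell})$ almost surely, for a Borel function $\zeta_i$ that does not depend on $\ell$.

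Given $U_\emptyset$, the pairs $(Z_i^\ell,U_{i,\ell})$ are therefore independent, and identically distributed for each $i$. By the law of large numbers, the conditional distribution of $Z_i^\ell$ is almost surely $\nu_i$. Let $\kappa_i(t,z,\cdot)$ be the quantile function of the conditional distribution of $U_{i,\ell}$ given $(U_\emptyset,Z_i^\ell)=(t,z)$, chosen jointly Borel.

Now start instead with $Z$ and $U$ independent, and replace each $U_{i,\ell}$ by $\kappa_i(U_\emptyset,Z_i^\ell,U_{i,\ell})$. This reproduces the joint distribution of $(Z,U)$ described above, since in both cases the variables with $|S|\ge2$ are independent of all the others. So we may take $F(x,u):=G_Y(u')$, where $u'$ is obtained from $u$ by replacing each $u_{\{i\}}$ by $\kappa_i(u_\emptyset,x_i,u_{\{i\}})$.
\end{proof}

\section{Proof of Existence}\label{s:proof}

We construct a limit for an arbitrary sequence of mechanisms. In case (a) the limit is a lottery over mechanisms (Proposition~\ref{p:mix}). In case (b) it is a single mechanism (Proposition~\ref{p:convex}). In both cases it preserves the revenue.

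\begin{proposition}\label{p:mix}
Let $X$ have finite expectation, let $P\ll\pi\ll\nu:=\nu_1\otimes\dots\otimes\nu_n$, and let $\mu_1,\mu_2,\dots\in\M$ be $\pi$-measurable, with $R(\mu_m;X)\to L$. Then there are $\pi$-measurable mechanisms $\mu^u\in\M$, defined for almost every $u\in\Omega$, such that
\[
\int_\Omega R(\mu^u;X)\,du=L .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Sampling.} Choose a Borel set $E$ with $\pi(E)=1$ on which all the $\mu_m$ are Borel. Let $f_m$ equal $\mu_m$ on $E$, and a fixed outcome with zero payments outside $E$. With $Z$ as above, put $W_m^\beta:=f_m(Z^\beta)$.

Since $r(W_m^\beta)\le w(Z^\beta)$, the sequence $(W_m^\beta)_m$ is tight for each $\beta$. Hence $(Z,W_m)_m$ is tight in the product topology, and along a subsequence it converges in distribution to some $(Z,W)$. The array $(Z^\beta,W^\beta)_\beta$ is separately exchangeable, being a limit of such arrays. By Proposition~\ref{p:array} we may assume that
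\[
W^\beta=F(Z^\beta,U^\beta),\qquad\text{with $U$ independent of $Z$.}
\]
For every bounded continuous $\psi$ and every Borel $h$ with $\E|h(Z)|<\infty$,
\begin{equation}\label{eq:stable}
\E[h(Z)\,\psi(Z,W_m)]\ \to\ \E[h(Z)\,\psi(Z,W)].
\end{equation}
Indeed, this holds when $h$ is bounded and continuous, such functions are dense in $L^1$, and the distribution of $Z$ does not depend on $m$.

\emph{Step 2: The constraints hold almost surely.} For a nonempty finite $J\subset\N^n$, let $C_J\subseteq(V^n\times Y)^J$ be the closure of the set of all tuples $(z^\beta,\mu(z^\beta))_{\beta\in J}$, where $\mu\in\M$ and $(z_i^\ell)$ is any family of valuations. Apply (\ref{eq:stable}) with $h$ the indicator of the event that $Z^\beta\in E$ for all $\beta\in J$, and with $\psi$ the distance of the corresponding tuple from $C_J$, truncated at $1$. The left side vanishes. Thus, almost surely,
\begin{equation}\label{eq:CJ}
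Z^\beta\in E\text{ for all }\beta\in J\quad\Longrightarrow\quad\big(Z^\beta,F(Z^\beta,U^\beta)\big)_{\beta\in J}\in C_J .
\end{equation}

\emph{Step 3: Fixing the randomness.} We want to use one and the same $u$ in place of all the $U^\beta$. This is a null event, about which (\ref{eq:CJ}) says nothing directly, and so we pass to density points.

Let $\lambda$ be the product of $\nu$ and the Lebesgue measure on $\Omega$. For a point $p$ of a Euclidean space, let $Q_d(p)$ be the half-open dyadic cube of side $2^{-d}$ that contains it. Call $(x,u)\in E\times\Omega$ \emph{regular} if all the cubes $Q_d(x,u)$ have positive $\lambda$-measure and, for every $\varepsilon>0$,
\[
\lambda\Big(\big\{(x',u'):x'\in E,\ \|F(x',u')-F(x,u)\|<\varepsilon\big\}\ \Big|\ Q_d(x,u)\Big)\to1
\]
as $d\to\infty$. Apply the martingale convergence theorem to the indicators of the sets $(E\times\Omega)\cap F^{-1}(B)$, with $B$ in a countable base of $Y$. It shows that $\lambda$-almost every point of $E\times\Omega$ is regular. By Fubini's theorem, for almost every $u$ the set $A_u:=\{x:(x,u)\text{ is regular}\}$ contains $\nu$-almost all of $E$, and so has full $\pi$-measure. Fix such a $u$. We claim that $F(\cdot,u)$ satisfies the assumption of Proposition~\ref{p:extend} on $A_u$.

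Let $D\subseteq A_u$ be finite and nonempty. For each $i$, list the \emph{distinct} valuations of buyer $i$ that occur in $D$ as $z_i^1,z_i^2,\dots$. Then $D=\{z^\beta:\beta\in J\}$ for a finite set $J$. Condition on the event
\[
Z_i^{\beta_i}\in Q_d(z_i^{\beta_i})\ \text{ and }\ U_{S,\beta|_S}\in Q_d(u_S)\qquad\text{for all }\beta\in J,\ i,\ S.
\]
This event confines each of finitely many independent variables to one cube of positive probability. So it has positive probability, and the variables remain independent under the conditioning. In particular, for each $\beta\in J$ the conditional distribution of $(Z^\beta,U^\beta)$ is $\lambda(\,\cdot\mid Q_d(z^\beta,u))$.

Let $\varepsilon>0$. By regularity and the union bound, for all large $d$ we have, with positive probability,
\[
Z^\beta\in E,\qquad\|Z^\beta-z^\beta\|<\varepsilon,\qquad\|F(Z^\beta,U^\beta)-F(z^\beta,u)\|<\varepsilon
\]
simultaneously for all $\beta\in J$. Since (\ref{eq:CJ}) holds almost surely, $\varepsilon$ is arbitrary, and $C_J$ is closed, it follows that $(z^\beta,F(z^\beta,u))_{\beta\in J}\in C_J$.

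Thus for every $\varepsilon>0$ there are $\mu\in\M$ and valuations $\tilde z_i^\ell$ within $\varepsilon$ of the $z_i^\ell$ such that $\|\mu(\tilde z^\beta)-F(z^\beta,u)\|\le\varepsilon$ for all $\beta\in J$. Let $\phi_i$ map each $z_i^\ell$ to $\tilde z_i^\ell$ and fix all other points. This is well defined because the $z_i^\ell$ are distinct for each $i$, and it gives the required $\varepsilon$-shift. The claim is proved.

Proposition~\ref{p:extend} now yields $\mu^u\in\M$ that agrees on $A_u$ with the Borel function $F(\cdot,u)$. In particular, $\mu^u$ is $\pi$-measurable.

\emph{Step 4: Revenue.} Let $\rho:=dP/d\nu$, fix any $\beta$, and apply (\ref{eq:stable}) with
\[
h(Z)=\rho(Z^\beta)\,w(Z^\beta),\qquad\psi(Z,W)=\min\{1,\ r(W^\beta)/w(Z^\beta)\}.
\]
Here $\E[h(Z)]=\E[w(X)]<\infty$. By (\ref{eq:bound}) and $P(E)=1$, the left side of (\ref{eq:stable}) is $R(\mu_m;X)$. The right side is
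\[
\int_\Omega\int_{V^n}\min\{w(x),\,r(F(x,u))\}\,dP(x)\,du=\int_\Omega R(\mu^u;X)\,du,
\]
because $F(\cdot,u)=\mu^u$ holds $P$-almost everywhere and $\mu^u$ satisfies (\ref{eq:bound}).
\end{proof}

The convex case uses the standard device of convex combinations (for a recent use in an auction model, see \cite{Ozb26}).

\begin{proposition}\label{p:convex}
Let $\Gamma$ be convex, let $X$ have finite expectation, let $P\ll\pi$, and let $\mu_1,\mu_2,\dots\in\M$ be $\pi$-measurable, with $R(\mu_m;X)\to L$. Then there is a $\pi$-measurable $\mu\in\M$ with $R(\mu;X)=L$.
\end{proposition}

\begin{proof}
The vector-valued functions $\mu_m/w$ are uniformly bounded, so a subsequence converges weakly in $L^2(\pi)$. By Mazur's lemma, there are finite convex combinations $\bar\mu_m$ of $\mu_m,\mu_{m+1},\dots$ such that $\bar\mu_m/w$ converges in norm. Along a subsequence, $\bar\mu_m$ converges pointwise on a Borel set $A$ with $\pi(A)=1$. Each $\bar\mu_m$ is a mechanism, since $\M$ is convex. By Proposition~\ref{p:extend}, with $\phi$ the identity, the limit extends from $A$ to a mechanism $\mu$, which is $\pi$-measurable. Finally, (\ref{eq:bound}) and dominated convergence give $R(\mu;X)=\lim_m R(\bar\mu_m;X)=L$.
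\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
Take $P$-measurable mechanisms whose revenues converge to $L=\Rev_\Gamma(X)$. Apply Proposition~\ref{p:mix} in case (a), or Proposition~\ref{p:convex} in case (b), with $\pi=P$. Either one gives a $P$-measurable mechanism with revenue at least $L$, which is therefore optimal.

For the last statement, take Borel mechanisms whose revenues converge to the supremum over Borel mechanisms. Apply the same propositions with $\pi=\widehat P$ of (\ref{eq:hat}), which in case (a) is absolutely continuous with respect to a product measure. We get a $\widehat P$-measurable mechanism whose revenue is at least this supremum. Proposition~\ref{p:borel} turns it into a Borel mechanism with the same revenue.
\end{proof}

\section{Deterministic Auctions}\label{s:det}

We now allow arbitrary correlation between the buyers. Theorem~\ref{th:det} reduces to three small cases.

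\subsection{Two Buyers and One Good}

Here randomization is known not to help the seller (see \cite{DFK11,PP10}), and so case (b) applies. We include the rounding argument.

\begin{proposition}\label{p:21}
For $(n,k)=(2,1)$ and every $X$ with finite expectation there is an optimal deterministic auction.
\end{proposition}

\begin{proof}
By Theorem~\ref{th:exist} there is an optimal Borel mechanism $\mu=(q,s)$ for $\Gamma=\{g\in\R_+^2:g_1+g_2\le1\}$. With one good, $(q,s)$ is a mechanism if and only if each $q_i$ is nondecreasing in $x_i$ and $s_i(x)=x_iq_i(x)-\int_0^{x_i}q_i(z,x_{-i})\,dz$ (see \cite{Mye81}). For $u\in(0,1)$, give the good to buyer~1 if $q_1(x)>u$ and to buyer~2 if $q_2(x)>1-u$, and define the payments by the same formula. This is a deterministic auction. Averaging over $u$ returns $q$, and hence $s$. So for some $u$ the revenue is at least $R(\mu;X)$, which bounds the revenue of every deterministic auction.
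\end{proof}

\subsection{Three Buyers and One Good}

Fix an irrational $\alpha$, and let $\tau\theta:=\theta+\alpha \pmod 1$ for $\theta\in[0,1)$. For a Lebesgue measurable $\sigma:[0,1)\to\{0,1\}$, put $B_\sigma:=\{\theta:\sigma(\tau\theta)=\sigma(\theta)\}$. Its Lebesgue measure satisfies
\begin{equation}\label{eq:rot}
|B_\sigma|>0\ \text{ for every }\sigma,\qquad\text{but}\qquad\inf_{\sigma\text{ Borel}}|B_\sigma|=0 .
\end{equation}
Indeed, suppose that $\sigma\circ\tau=1-\sigma$ almost everywhere. Then $\sigma$ is invariant under the ergodic rotation $\tau^2$, and so is almost everywhere constant, which is absurd. For the second assertion, choose a positive integer $\ell$ such that $\ell\alpha$ is within $\varepsilon$ of $1/2$ modulo $1$. Let $\sigma(\theta)=1$ exactly when the fractional part of $\ell\theta$ is below $1/2$. Then $|B_\sigma|\le2\varepsilon$.

\begin{proposition}\label{p:31}
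For $(n,k)=(3,1)$ there is an $X$ with values in $[1,6]^3$ for which no deterministic auction is optimal.
\end{proposition}

\begin{proof}
For $\theta\in[0,1)$ put $v:=2+\theta$ and $v':=2+\tau\theta$, and let
\[
p^1(\theta):=(1,v,v),\qquad p^2(\theta):=(v,1,v),\qquad p^3(\theta):=(v,v',1).
\]
For $j\ne i$, let $p^{ij}(\theta)$ be $p^i(\theta)$ with its $j$th coordinate raised to $6$. To draw $X$, choose $\theta$ uniformly, and then one of these nine profiles uniformly. We show that the supremum of $9R(\mu;X)$ is $36+3/2$, and that it is not attained.

\emph{Upper bound.} In a deterministic auction the losers pay nothing, and a winner who raises his value still wins, at the same price. Let $\sigma_i(\theta):=q_i(p^i(\theta))$. The revenues at $p^i(\theta)$ and at the two profiles $p^{ij}(\theta)$ add up to at most $12+\sigma_i(\theta)$. Indeed, if a buyer $j\ne i$ wins at $p^i(\theta)$, then he pays less than $3$ both there and at $p^{ij}(\theta)$, and the sum is at most $3+3+6$. Otherwise the sum is at most $\sigma_i(\theta)+6+6$. Hence
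\begin{equation}\label{eq:31}
9R(\mu;X)\le36+\int_0^1(\sigma_1+\sigma_2+\sigma_3)\,d\theta .
\end{equation}
There is at most one winner at each of the profiles $(v,v,v)$, $(v,v',v)$, and $(v,v',v')$. This gives, respectively,
\begin{equation}\label{eq:conf}
\sigma_1(\theta)+\sigma_2(\theta)\le1,\qquad\sigma_2(\theta)+\sigma_3(\theta)\le1,\qquad\sigma_3(\theta)+\sigma_1(\tau\theta)\le1 .
\end{equation}
Adding and integrating shows that the integral in (\ref{eq:31}) is at most $3/2$. Equality would require equalities in (\ref{eq:conf}) almost everywhere, and thus $|B_{\sigma_1}|=0$, contrary to (\ref{eq:rot}).

\emph{Lower bound.} Given a Borel $\sigma$, put $\sigma_1:=\sigma$, $\sigma_2:=1-\sigma$, and $\sigma_3:=\sigma\cdot(1-\sigma\circ\tau)$. Then (\ref{eq:conf}) holds everywhere, with equalities outside $B_\sigma$. Offer the good to buyer $i$
\begin{itemize}
\item at price $1$, if $x_{-i}=p^i(\theta)_{-i}$ for some $\theta$ with $\sigma_i(\theta)=1$;
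\item at price $6$, if one of the other two values is $1$ and the other is in $[2,3)$.
\end{itemize}
Otherwise make him no offer. A buyer accepts when his value is at least the price.

Every offer requires the other two values to be below $3$, so a buyer who accepts the price $6$ is the only one with an offer. If two buyers were both offered the price $1$, the profile would be one of $(v,v,v)$, $(v,v',v)$, $(v,v',v')$, and the corresponding inequality in (\ref{eq:conf}) would fail. So we have a deterministic auction. It achieves equality in (\ref{eq:31}), and the integral there tends to $3/2$ as $|B_\sigma|\to0$.
\end{proof}

\subsection{Two Buyers and Two Goods}

We use the second good to build two one-buyer problems. The first rewards the seller for treating two given valuations alike, and the second for treating them differently.

Call the valuations $(1,t)$ and $(t,2-t)$, for $t\in[1/3,1/2)$, \emph{marked}. The former are of \emph{kind $a$} and the latter of \emph{kind $c$}. Call $(2,1)$, $(0,2)$, $(1,1)$, $(2,0)$, and $(0,3)$ the \emph{test} valuations.

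\begin{proposition}\label{p:gadget}
Let $(q,s)$ be a one-buyer mechanism with allocations in $\{0,1\}^2$. Let $a=(1,t)$ and $c=(t',2-t')$ be marked, and let $N\in\{0,1,2\}$ be the number of valuations among $a,c$ that get good~1. Then
\begin{align}
s(a)+s(c)+2s(2,1)+12s(0,2)&\le30+N/2,\label{eq:same}\\
s(a)+s(c)+8s(1,1)+4s(2,0)+13s(0,3)&\le51.5+N/2.\label{eq:diff}
\end{align}
Inequality (\ref{eq:same}) is strict if $N=1$, and (\ref{eq:diff}) is strict if $N\ne1$.
\end{proposition}

\begin{proof}
By IR, $s(a)+s(c)\le3.5$. By IC and IR, any two valuations $h,z$ satisfy
\[
s(h)\le h\cdot\mathbf 1-\max\{0,\ (h-z)\cdot q(z)\},
\]
which we use repeatedly.

Consider (\ref{eq:same}). If $a$ gets good~2, or $c$ gets good~2 alone, then $s(0,2)\le5/3$ and the left side is at most $3.5+6+20<30$. Assume that neither happens. If $N=0$, then $a$ and $c$ get nothing, and the left side is at most $30$. If $N\ge1$, then $s(2,1)\le2$ and $s(a)+s(c)\le N+1$, so the left side is at most $29+N$. This proves the assertions about (\ref{eq:same}).

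The left side of (\ref{eq:diff}) equals $48-4\Delta+s(a)+s(c)+s(0,3)$, where
\[
\Delta:=12-2s(1,1)-s(2,0)-3s(0,3).
\]
If $\Delta\ge1$ it is at most $50.5$, so assume that $\Delta<1$. According as $q(1,1)$ is $(0,0)$, $(0,1)$, $(1,0)$, or $(1,1)$, the triple $(s(1,1),s(2,0),s(0,3))$ is bounded above by
\[
(0,2,3),\qquad(1,2,1),\qquad(1,1,3),\qquad\text{or}\qquad(2,2,2).
\]
Only the last two cases allow $\Delta<1$. In both of them $\Delta\ge0$, and the three payments fall short of their bounds by less than $1/2$, $1$, and $1/3$, respectively.

Suppose that $q(1,1)=(1,0)$. Neither $a$ nor $c$ gets good~2, since otherwise $s(0,3)\le2$. Also, $c$ does not get good~1 alone, since otherwise $s(1,1)=s(c)\le t'<1/2$. So $c$ gets nothing, $s(a)\le N\le1$, and the left side is at most $51+N$.

Suppose that $q(1,1)=(1,1)$. Then $a$ does not get good~1 alone, since otherwise $s(2,0)\le1$. Also, $a$ does not get good~2 and $c$ does not get good~2 alone, since otherwise $s(0,3)\le5/3$. So $a$ gets nothing, $N\le1$, $s(c)\le2N$, and the left side is at most $50+2N$.

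In both cases the assertions about (\ref{eq:diff}) follow.
\end{proof}

Equality is achieved by the following menus. Each also contains the option of getting nothing for free. The buyer takes exactly one option, the most expensive among those that are best for him.
\begin{center}\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|c|c|}
\hline
Menu & Options & Kinds that buy & Equality in\\ \hline
$M_\emptyset$ & good 2 for $2$; both goods for $3$ & none & (\ref{eq:same}): $0+0+6+24$\\
$M_{ac}$ & good 1 for $1$; both goods for $2$ & $a$ and $c$ & (\ref{eq:same}): $1+2+4+24$\\
$M_a$ & good 1 for $1$; good 2 for $3$ & $a$ & (\ref{eq:diff}): $1+0+8+4+39$\\
$M_c$ & both goods for $2$ & $c$ & (\ref{eq:diff}): $0+2+16+8+26$\\ \hline
\end{tabular}
\end{center}
In all four menus, every marked valuation has payoff $0$, and gets good~1 if it buys.

\begin{proposition}\label{p:22}
For $(n,k)=(2,2)$ there is an $X$ with all values in $[0,4]$ for which no deterministic auction is optimal.
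\end{proposition}

\begin{proof}
For $\theta\in[0,1)$, let $a_\theta$ and $c_\theta$ be the two marked valuations with $t=1/3+\theta/6$. Define four \emph{core} profiles,
\[
p^1(\theta):=(a_\theta,a_\theta),\quad p^2(\theta):=(c_\theta,a_\theta),\quad p^3(\theta):=(c_\theta,c_\theta),\quad p^4(\theta):=(a_{\tau\theta},c_\theta),
\]
and put $p^5(\theta):=p^1(\tau\theta)$. For $j\le4$, the \emph{link} $(j,\theta)$ is the pair $p^j(\theta),p^{j+1}(\theta)$. In each link one buyer is \emph{active}: buyer~1 for odd $j$, and buyer~2 for even $j$. His valuation is of kind $a$ in one of the two profiles and of kind $c$ in the other. The other buyer is \emph{passive}, and has the same marked valuation $z^j(\theta)$ in both. For each buyer and each marked valuation, there is exactly one link in which he is passive with that valuation.

Assign inequality (\ref{eq:same}) to the links with $j\le3$, and (\ref{eq:diff}) to those with $j=4$. Let $H:=(4,4)$. Give each core profile weight $1$. For each link, and each test valuation $h$ in its inequality, add two profiles. In both the active buyer has valuation $h$; the passive buyer has $z^j(\theta)$ in the first and $H$ in the second. The weight of each is the coefficient of $s(h)$ in the inequality. These coefficients add up to $3\cdot14+25=67$, so the total weight for each $\theta$ is $4+2\cdot67=138$. To draw $X$, choose $\theta$ uniformly, and then a profile with probability proportional to its weight.

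\emph{Upper bound.} Consider two profiles that were added together. Let $g$ be the passive buyer's allocation at the first, and let $b$ be his payoff at the second. Since $z:=z^j(\theta)\le H/2$, his payment at the first profile is at most $g\cdot z\le g\cdot(H-z)\le b$, by IR and IC. Since $h\le H$, the total revenue at the second profile is at most $8-b$. So the two revenues add up to at most $8$ plus the active buyer's payment at the first profile.

Fixing the passive buyer's valuation at $z^j(\theta)$ gives a one-buyer mechanism for the active buyer. Let $L_j(\theta)$ be the left side of the link's inequality for this mechanism, and let $N_j(\theta)$ be the corresponding $N$. Every core profile lies in exactly two links, one for each active buyer, and $\tau$ preserves Lebesgue measure. Therefore
\begin{equation}\label{eq:22}
138\,R(\mu;X)\ \le\ 536+\int_0^1\sum_{j=1}^4L_j\,d\theta\ \le\ 677.5+\frac12\int_0^1\sum_{j=1}^4N_j\,d\theta\ \le\ 679.5 .
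\end{equation}
The last step holds because good~1 goes to at most one buyer at each of the four core profiles.

Suppose that equality holds throughout. Then, for almost every $\theta$, good~1 is allocated at each of $p^1(\theta),\dots,p^5(\theta)$. Moreover, by Proposition~\ref{p:gadget}, $N_j(\theta)\ne1$ for $j\le3$ and $N_4(\theta)=1$. So one buyer gets good~1 at $p^1(\theta),\dots,p^4(\theta)$, and the other gets it at $p^1(\tau\theta)$. If $\sigma(\theta)$ indicates that buyer~1 gets good~1 at $p^1(\theta)$, then $|B_\sigma|=0$, contrary to (\ref{eq:rot}).

\emph{Lower bound.} Given a Borel $\sigma$, say that $\theta$ \emph{favors} buyer~1 if $\sigma(\theta)=1$, and buyer~2 otherwise. Each buyer gets a menu that depends only on his opponent's valuation.
\begin{itemize}
\item If that valuation is marked, it determines a link $(j,\theta)$ in which the buyer is active. For $j\le3$, offer $M_{ac}$ if $\theta$ favors him and $M_\emptyset$ otherwise. For $j=4$, offer $M_c$ if $\theta$ favors him and $M_a$ otherwise.
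\item If it is a test valuation, offer both goods for $8$ (or nothing for free).
\item Otherwise offer nothing.
\end{itemize}
Each buyer takes the most expensive of his best options, with one exception: if both valuations are marked and both buyers would buy, then buyer~2 takes nothing. That is also a best option for him, so IC and IR hold.

At most one buyer buys. For two marked valuations this is ensured by the exception. If both valuations are marked or test, and one of them is test, then its opponent declines the price $8$. If some valuation is neither marked nor test, then its opponent has no offer. So we have a deterministic auction.

The bound for each pair of added profiles holds with equality. For $\theta$ outside $B_\sigma\cup\tau(B_\sigma)$, exactly one buyer would buy at each of $p^1(\theta),\dots,p^5(\theta)$: the one favored by $\theta$ at the first four, and the other one at the fifth. For these $\theta$, good~1 is allocated at all the core profiles, and the inequalities of all four links are equalities. Since the integrands in (\ref{eq:22}) are bounded, $138\,R(\mu;X)\to679.5$ as $|B_\sigma|\to0$.
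\end{proof}

\begin{proof}[Proof of Theorem \ref{th:det}]
The case $n=1$ follows from Theorem~\ref{th:exist}(a), and the case $(2,1)$ is Proposition~\ref{p:21}. In every other case, either $n\ge3$, or $n=2$ and $k\ge2$. Take the example of Proposition~\ref{p:31} or \ref{p:22}, respectively, and add buyers and goods, with all the new values equal to zero. An auction for the original example extends to the larger one by ignoring the additions. Conversely, an auction for the larger example restricts to one for the original example. Both operations preserve the revenue, since the added buyers pay nothing by IR. So the supremum is still not attained.
\end{proof}

The upper bounds in Propositions~\ref{p:31} and \ref{p:22} use only the $P$-measurability of the mechanism. Thus, without (a) and (b), both conclusions of Theorem~\ref{th:exist} can fail.

\appendix

\section{Appendix: Subclasses of Mechanisms}

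The proof of Theorem~\ref{th:exist} can accommodate further constraints, convex or not. Call a class $\mathcal N\subseteq\M$ \emph{closed} if it contains every pointwise limit of a net of functions $\mu\circ\phi$, where $\mu\in\mathcal N$, $\phi$ is an $\varepsilon$-shift, and $\varepsilon\to0$ along the net.

\begin{theorem}\label{th:sub}
Let $X$ have finite expectation, and let $\mathcal N\subseteq\M$ be a closed class that contains a $P$-measurable mechanism. If condition (a) holds, or if $\mathcal N$ is convex, then the revenue attains its maximum over the $P$-measurable mechanisms in $\mathcal N$.
\end{theorem}

\begin{proof}
By the definition of a closed class, Proposition~\ref{p:extend} holds with $\mathcal N$ in place of $\M$. The proofs of Propositions~\ref{p:mix} and \ref{p:convex} use only that proposition, the bound (\ref{eq:bound}), and, for the latter, the convexity of the class. So they hold for $\mathcal N$, with $C_J$ defined using $\mathcal N$. Apply them to a maximizing sequence, with $\pi=P$.
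\end{proof}

Here are three examples, each of which contains the constant mechanisms with zero payments. A mechanism is \emph{group strategy-proof} if at no profile can a nonempty set of buyers misreport jointly so that each of them strictly gains. It has \emph{menus of size at most $K$}, where $K\ge1$, if $(q_i,s_i)(\cdot,x_{-i})$ takes at most $K$ values for every $i$ and $x_{-i}$. It \emph{respects the budgets} $d_1,\dots,d_n\ge0$ if $s_i\le d_i$ everywhere, for every $i$.

\begin{proposition}
Each of these three classes is closed, and so is every intersection of them.
\end{proposition}

\begin{proof}
The limit of a net $\mu\circ\phi$ as above is a mechanism, by the proof of Proposition~\ref{p:extend}. If it violates one of the properties, the violation consists of finitely many strict inequalities between continuous functions of finitely many profiles and their outcomes, where the profiles are required to agree in the valuations of certain buyers. Shifts preserve such agreements, and the strict inequalities eventually hold along the net. So some $\mu$ in the net violates the same property at the shifted profiles, a contradiction. The claim about intersections is immediate from the definition.
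\end{proof}

\end{document}
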